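# The Cost of Surrogates in Noisy Runtime Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor behind a noisy channel cannot check its trigger condition directly. Ferguson, Logan and Standefer propose that it check a weakest *surrogate* instead, and they exhibit triggers whose weakest LTL surrogates are short. We bound the length of these surrogates for future-time LTL triggers of length at most $n$ over at most $n$ atoms. Under unbounded stuttering, and under unbounded reordering, there are triggers whose weakest surrogate exists but needs length $2^{2^{\Omega(n)}}$, as does every surrogate that holds on one particular trace. Under any fixed channel that makes boundedly many errors, and under unbounded loss, the worst-case length lies between $2^{\Omega(n)}$ and $2^{O(n^3)}$. Under unbounded corruption, length $2^{O(n)}$ suffices whenever a weakest surrogate exists.

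## 1 Introduction

A runtime monitor watches a system and calls for an intervention when a trigger condition holds. The trigger is commonly a formula of linear temporal logic (LTL). It describes what the system sends, whereas the monitor sees only what arrives. If states can be lost, corrupted, repeated or reordered on the way, the two can differ.

The logic EDMon of Ferguson, Logan and Standefer [7] gives a precise response. Where $\mu$ describes the noise, $B$ is a *surrogate* for the trigger $A$ when $\langle\mu\rangle B\to A$ is valid, so that receiving $B$ guarantees that $A$ was sent. The best surrogate is the weakest one, and to be used in an existing monitor it has to be written in something like LTL. In the case study of [7, §2.5], the channel corrupts at most $l$ states, and the weakest LTL surrogate for "$p$ at least $k$ times" is "$p$ at least $k+l$ times".

There the noise costs almost nothing. But a surrogate is usable only if it can be written down, which raises two questions:

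- How much longer than its trigger can a weakest surrogate be?
- How does the answer depend on the kind of noise?

We show that a single error can cost an exponential, that unbounded loss costs only an exponential, and that unbounded stuttering or reordering can cost two. The cost is not monotone in the noise. Dropping a repeated state is a special case of loss, and swapping two states is a special case of corrupting both [7, §4.2]. In each pair, once the errors are iterated, the milder channel is the expensive one.

### 1.1 Comparison With Prior Work

Kauffman, Havelund and Fischmeister [9] study when a monitor can be used *unchanged* over these channels. Paviot-Adet et al. [12] study LTL properties preserved by adding or removing repetitions. We know of no published bounds on surrogate length beyond the case study in [7].

For automata, the cost of closing a language under loss is well studied; see [8]. These bounds do not transfer efficiently to formulas. Boker, Lehtinen and Sickert [1] translate deterministic counter-free automata into formulas of triply exponential length, and report that no nonlinear lower bound was known. The automata relevant here can already be exponential in the trigger, so we argue about formulas directly.

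Several ingredients come from earlier work. Our lower bound for bounded noise adapts the counting arguments of [5, 11], and our reordering bound uses the stuttering principle of [10]. Our stuttering bound uses bounded counters and nested words of the kind that separate the dot-depth hierarchy [2, 15]. Where [6] measures the nesting depth of until, we measure a variant of the Strahler number of the syntax tree. In the upper bounds, replacing subformulas by guessed constants is familiar from LTL normalization [4], and our halving arguments follow Savitch [13].

### 1.2 Contributions

Let $n$ bound both the length of the trigger and the number of atoms. We prove the following.

- Under unbounded stuttering, or its converse, weakest surrogates can require length $2^{2^{\Omega(n)}}$, already over two atoms (Theorem 4).
- Under unbounded reordering, they can require $2^{2^{\Omega(n)}}$ nested next operators (Theorem 5).
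- Under every fixed mutation written without star, and under unbounded loss, their worst-case length lies between $2^{\Omega(n)}$ and $2^{O(n^3)}$ (Theorems 8, 9 and 12).
- Under unbounded corruption, length $2^{O(n)}$ suffices whenever a weakest surrogate exists (Theorem 13).

The first two bounds do not depend on insisting on the weakest surrogate. Each applies to every surrogate that holds on one specified trace.

## 2 Syntax and Semantics

In this section we recall the part of EDMon that we need.

### 2.1 Preliminaries

Let $S$ be a finite nonempty set of atoms. A *state* is a subset of $S$. A *word* is a finite sequence of states, and a *trace* is an infinite one. Positions start at $0$. We write $w[y]$ for the state at position $y$, and $w[y,z)$ for the segment from $y$ up to but excluding $z$. Exponents on words denote repetition.

Formulas are given by

$$\phi ::= p\in S \mid \neg\phi \mid \phi\lor\phi \mid \mathtt X\phi \mid \phi\mathrel{\mathtt U}\phi,$$

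with the usual semantics. The other connectives, including $\top$, $\bot$, $\mathtt F$ and $\mathtt G$, are abbreviations. The *length* $|\phi|$ is the number of nodes in the syntax tree once abbreviations are expanded. We use three published facts.

**Lemma 1.**

(a) [10] If $\phi$ has at most $d$ nested $\mathtt X$'s, $x$ is a state and $k>d$, then $ux^k\sigma\vDash\phi$ iff $ux^{k+1}\sigma\vDash\phi$.

(b) [14] Every satisfiable formula has a model of the form $uv^\omega$.

(c) (See [3].) Let $K$ be accepted by a deterministic finite automaton. Suppose there is a $k$ such that $u^k$ and $u^{k+1}$ act identically on the automaton for every word $u$. Then some formula defines the traces that have a prefix in $K$.

Several examples use binary counters. Read $\alpha_0,\dots,\alpha_{m-1}$ and $\beta_0,\dots,\beta_{m-1}$ as binary numerals, least significant digit first. The second is the successor of the first iff digit $0$ differs, digit $j+1$ differs exactly when $\alpha_j\land\neg\beta_j$ holds, and $\alpha_{m-1}\land\neg\beta_{m-1}$ fails. If the digit formulas have constant length, this takes length $O(m)$ to say.

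Given a formula $A$, the *type* of a trace is the set of subformulas of $A$ that it satisfies. There are at most $2^{|A|}$ types, and each type $T$ is defined by a formula $\chi_T$ of length $O(|A|^2)$. The type of $u\sigma$ depends only on $u$ and on the type $T$ of $\sigma$. We denote it by $u\cdot T$.

### 2.2 Channels and Surrogates

Each atomic mutation relates a word to itself and to the results of one *edit*, made anywhere in the word. For states $x$ and $x'$, the edits are

$$\mathtt{loss}: x\to\varepsilon,\qquad \mathtt{cor}: x\to x',\qquad \mathtt{st}: x\to xx,\qquad \mathtt{ooo}: xx'\to x'x.$$

Mutations are built from these by union, composition, converse ($\mu^-$) and reflexive transitive closure ($\mu^*$). We write $s\sim_\mu t$ when $\mu$ relates $s$ to $t$. A mutation is *bounded* if it is written without star.

Call $s\sigma$ a *source* of $t\sigma$ when $s\sim_\mu t$. Call a trace *conclusive* for $A$ when all of its sources satisfy $A$. For LTL formulas $A$ and $B$, the semantics of [7] makes $\langle\mu\rangle B\to A$ valid over $S$ exactly when every model of $B$ is conclusive. Such a $B$ is a *surrogate* for $A$. It is *weakest* if every LTL surrogate over $S$ implies it.

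**Lemma 2.** A formula that defines the conclusive traces is a weakest surrogate. Every weakest surrogate holds on every conclusive trace of the form $uv^\omega$.

*Proof.* The first claim is immediate. For the second, $uv^\omega$ is the only model of the formula that fixes the prefix $uv$ and asserts $\mathtt X^{|u|}\mathtt G\bigwedge_{p\in S}(p\leftrightarrow\mathtt X^{|v|}p)$. If the trace is conclusive, this formula is a surrogate. ∎

## 3 Two Expensive Channels

We begin with the doubly exponential lower bounds. Each time, we find a conclusive trace and an inconclusive one that no short formula distinguishes.

### 3.1 Stuttering

We first construct the traces. Let $H\geq1$ and $L=2^H$. On the labels $0$, $1$ and $\bar1=-1$, define a substitution $h$ by

$$g=0^L\,1\,0^L\,\bar1\,0^L,\qquad h(0)=g,\qquad h(1)=g\,1\,0^L,\qquad h(\bar1)=g\,\bar1\,0^L.$$

Let $c$ replace each label by a fixed nonempty word, and put

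$$w=c(h^H(0^\omega)),\qquad w'=c(h^H(1^\omega)).$$

**Lemma 3.** No formula of length less than $2^H$ distinguishes $w$ from $w'$.

*Proof.* For $k\leq H$, the construction divides both traces into *$k$-blocks* $c(h^k(i))$, each carrying its label $i$. The *$(k,d)$-view* of a position consists of its offset within its $k$-block, the label of that block, and the labels of the next $d$ such blocks. For $k<H$ and $d<L$, views have two properties.

1. The $(k+1,d)$-view of a position determines its $(k,d)$-view.
2. A $(k,d)$-view that occurs in either trace occurs in every $(k+1)$-block of both.

The first is clear. For the second, nonzero labels of $k$-blocks are separated by at least $L$ zeros. So any $d+1$ consecutive labels include at most one nonzero label, and hence occur consecutively in $g$. Every $h(i)$ begins with $g$.

Now assign *ranks* to formulas. Atoms have rank $0$, negation and $\mathtt X$ preserve rank, and disjunction takes the maximum. The rank of $\alpha\mathrel{\mathtt U}\beta$ is the larger of the two ranks if they differ, and their common value plus one otherwise. A formula of rank $k$ contains at least $2^k$ occurrences of atoms.

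We claim that if $\psi$ has rank $k<H$ and at most $d<L$ nested temporal operators, then its truth value at positions of $w$ and $w'$ is a function of the $(k,d)$-view. The proof is by induction on $\psi$. Atoms are immediate, and the Boolean cases follow from (1). For $\mathtt X$, the $(k,d)$-view of $y$ determines the $(k,d-1)$-view of $y+1$.

Let $\psi=\alpha\mathrel{\mathtt U}\beta$. Both arguments are functions of the $(k,d-1)$-view, and at least one has rank $j<k$. Choose such an argument. Call a position *decisive* if that argument is $\alpha$ and fails there, or is $\beta$ and holds there.

Suppose either trace has a decisive position. By (2), every $(j+1)$-block contains one, and hence so does every $k$-block. The value of $\psi$ at $y$ is then settled by the values of $\alpha$ and $\beta$ from $y$ to the end of the next $k$-block. The $(k,d)$-view of $y$ determines these values.

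Suppose neither trace has a decisive position. Then either $\beta$ fails everywhere, and so does $\psi$, or $\alpha$ holds everywhere, and $\psi$ agrees with $\mathtt F\beta$. By (2), $\mathtt F\beta$ holds everywhere in both traces or nowhere in either. This proves the claim.

A formula shorter than $2^H$ meets the hypotheses of the claim. At position $0$, both traces have offset $0$ and labels $0^{d+1}$, so the formula has the same value on both. ∎

To use the lemma, we let the sender store a counter in the lengths of its runs, where a *run* is a maximal block of equal states. A short formula can check the counter, and stuttering can erase it.

**Theorem 4.** Let $\mu$ be $\mathtt{st}^*$ or $(\mathtt{st}^-)^*$, and let $|S|=2$. For each $m\geq3$ there are a trigger $A$ of length $O(m)$ and a trace $w$ such that:

(a) $A$ has a weakest surrogate, and it holds on $w$;

(b) every surrogate for $A$ that holds on $w$ has length at least $2^{2^{m-1}-2}$.

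*Proof.* Name the four states $a$, $b$, $+$ and $-$, and use the same names for the formulas describing them. The last two are *signs*. For $j$ modulo $2^m$, let $\ulcorner j\urcorner$ be its $m$-digit binary numeral, most significant digit first, with $0$ written as $abb$ and $1$ as $aab$. Let $K_0$ consist of the words

$$\ulcorner j_0\urcorner\, d_1\,\ulcorner j_1\urcorner\cdots d_k\,\ulcorner j_k\urcorner$$

in which $j_0=2^{m-1}$, each $j_i$ is $j_{i-1}\pm1$ according to the sign $d_i$, and $j_k$ is the first value equal to $0$. Let $A$ say that no prefix lies in $K_0$.

We first check that $A$ can be written in length $O(m)$. Let $\mathit{Init}$, $\mathit{Zero}$ and $\mathit{Num}$ say that the next $3m$ states form $\ulcorner2^{m-1}\urcorner$, $\ulcorner0\urcorner$ and some numeral, respectively. With nested $\mathtt X$'s, each has length $O(m)$. Let $\mathit{Sign}$ describe the signs. Within a numeral followed by a sign, $\mathit{Mid}:=\mathtt Xb\land\mathtt X^2\neg b$ picks out the middle of each digit. Put

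$$
\begin{aligned}
\mathit{Carry}&:=\mathtt X\big((\neg\mathit{Sign}\land(\mathit{Mid}\to a))\mathrel{\mathtt U}{+}\big)\lor\mathtt X\big((\neg\mathit{Sign}\land(\mathit{Mid}\to b))\mathrel{\mathtt U}{-}\big),\\
\mathit{Check}&:=\mathit{Mid}\to\big((a\leftrightarrow\mathtt X^{3m+1}b)\leftrightarrow\mathit{Carry}\big),\\
\mathit{Next}&:=\mathit{Num}\land\mathtt X^{3m}(\mathit{Sign}\land\mathtt X\mathit{Num})\land(\mathit{Check}\mathrel{\mathtt U}\mathit{Sign}).
\end{aligned}
$$

Then $A$ is the negation of

$$\mathit{Init}\land\mathit{Next}\land\big((\mathit{Sign}\to\mathtt X\mathit{Next})\mathrel{\mathtt U}(\mathit{Sign}\land\mathtt X\mathit{Zero})\big).$$

Next we show that a weakest surrogate exists. The mutation $\mathtt{st}^*$ lengthens runs, and its converse shortens them without removing any. So the inconclusive traces are those with a prefix in $K$, the set of $\mu$-images of words in $K_0$. A deterministic automaton accepts $K$ by recording the current value $j$, which run of the numeral or which sign it is reading, and the length of that run up to $2$. It enters a rejecting sink on any violation, including a sign after the numeral for $0$.

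Consider the action of $u^k$ on this automaton, for nonempty $u$ and large $k$.

- If $u$ repeats a single state, the action is the same for all $k\geq3$.
- If $u$ contains distinct states but no sign, then $u^k$ has more than $2m$ runs without a sign, and leads to the sink.
- Otherwise, each copy of $u$ after the first changes the counter by the same integer $\delta$, as long as the sink is avoided. If $\delta\neq0$, the counter passes through $0$ and the sink is reached. If $\delta=0$, the third copy ends either in the sink or where the second ended.

So Lemma 1(c) applies, and a formula defines the conclusive traces.

Finally, let $\flat$ be $(aabb)^m$ if $\mu=\mathtt{st}^*$, and $(ab)^m$ otherwise. This word is an image of every numeral. Hence $\flat d_1\flat d_2\cdots$ is inconclusive iff some partial sum of its signs reaches $\pm2^{m-1}$. Apply Lemma 3 with

$$H=2^{m-1}-2,\qquad c(1)=\flat{+},\qquad c(\bar1)=\flat{-},\qquad c(0)=\flat{+}\flat{-}.$$

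The labels of $h(i)$ sum to $i$, and their partial sums lie in $\{-1,0,1\}$. By induction, the signs in $c(h^k(i))$ sum to $i$, and their partial sums have absolute value at most $k+1$. So the partial sums in $w$ are bounded by $H+1<2^{m-1}$, while those in $w'$ are unbounded.

Thus $w$ is conclusive and $w'$ is not. Lemma 2 gives (a). Every surrogate fails on $w'$, so Lemma 3 gives (b). ∎

### 3.2 Reordering

Unbounded reordering preserves only the number of occurrences of each state in a prefix. It is therefore natural to expect surrogates built from counting formulas like those in [7]. Our example has such a surrogate, but it must count very high.

**Theorem 5.** Let $\mu=\mathtt{ooo}^*$. For each $m\geq1$ there are a trigger $A$ of length $O(m)$ over $m+1$ atoms and a trace $w$ such that:

(a) $A$ has a weakest surrogate, and it holds on $w$;

(b) every surrogate for $A$ that holds on $w$ has at least $2^{2^m}-1$ nested $\mathtt X$'s.

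*Proof.* Use atoms $e,p_0,\dots,p_{m-1}$. List the states omitting $e$ as $x_0,\dots,x_{2^m-1}$, in binary order. A trace *terminates* if it satisfies $\mathtt{FG}e$. For such a trace, let $n_i$ count the occurrences of $x_i$, and put $n_{-1}=0$. Call a trace *lopsided* if it terminates and $n_i\geq2n_{i-1}+2$ for some $i$.

Let $\mathit{End}:=\neg e\land\mathtt{XG}e$. If $x_i$ is the last state omitting $e$, then the formulas $\mathtt F(\mathit{End}\land p_j)$ give the digits of $i$ at all positions up to that one. So there are formulas $\mathit{Hi}$ and $\mathit{Lo}$ of length $O(m)$ that hold exactly at the occurrences of $x_i$ and of $x_{i-1}$, respectively. Let $A$ be the negation of

$$\mathtt F(\mathit{Hi}\land\mathtt X\mathit{End})\ \land\ \mathtt G\big(\mathit{Lo}\to(\mathtt X\mathit{Hi}\land\mathtt X^2\mathit{Hi}\land\mathtt X^4\mathtt F\mathit{End})\big).$$

In a model of $\neg A$, each $x_{i-1}$ is followed by its own two copies of $x_i$, and two further copies come at the end. So the model is lopsided.

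Conversely, suppose $n_i\geq 2n_{i-1}+2$. Finitely many swaps put the states in this order: the $x_j$ with $j\notin\{i-1,i\}$, then $(x_{i-1}x_ix_i)^{n_{i-1}}$, then the remaining copies of $x_i$, then the states containing $e$. The result satisfies $\neg A$. Swaps are reversible and preserve counts, so the inconclusive traces are exactly the lopsided ones.

A terminating trace that is not lopsided has $n_i\leq2^{i+1}-1$ for all $i$. This leaves finitely many vectors of counts. The conclusive traces are therefore defined by a Boolean combination of $\mathtt{FG}e$ and formulas saying "$x_i$ at least $k$ times".

Let $w$ consist of $2^{i+1}-1$ copies of each $x_i$, in order, followed by $\{e\}^\omega$. This trace is conclusive, which gives (a). Its last finite run has length $2^{2^m}-1$, and lengthening that run by one makes the trace lopsided. Lemma 1(a) gives (b). ∎

Since this bound concerns nesting, it holds even if repeated subformulas are counted only once.

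## 4 Bounded Noise

We now turn to bounded mutations, which include the $l$-fold corruption of [7, §2.5]. Here the cost is a single exponential. In the upper bounds of this section and the next, $A$ is the trigger and $n\geq\max(|A|,|S|)$.

### 4.1 Changing the Future of a Trace

An edit can change the truth values of subformulas arbitrarily far to its left. We show that the new values nevertheless have a short description in terms of the unedited trace.

A *reduct* of $\psi$ is the result of replacing some subformula occurrences, possibly $\psi$ itself, by $\top$ or $\bot$. There are at most $3^{|\psi|}$ reducts, each of length $O(|\psi|)$. Two formulas are *comparable* if one implies the other.

**Lemma 6.** Let $v$ and $w$ be traces that agree before position $z$. For every formula $\psi$ there are $k\leq|\psi|$, reducts $\rho_0,\dots,\rho_k$ of $\psi$, and a partition of $[0,z]$ into possibly empty intervals $I_0,\dots,I_k$, listed from right to left, such that:

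(a) at each position of $I_j$, $\psi$ holds in $v$ iff $\rho_j$ holds in $w$;

(b) consecutive reducts are comparable.

*Proof.* We use induction on $\psi$. Note that constants are comparable with every formula.

For an atom, use a constant on $\{z\}$ and the atom elsewhere. For a negation, negate the reducts. For $\mathtt X\alpha$, prefix the reducts with $\mathtt X$, shift the intervals one place left, and use a constant on $\{z\}$.

For a binary connective with arguments $\alpha$ and $\beta$, merge the two partitions, using empty intervals so that only one reduct changes at a time. This gives intervals $I_0,\dots,I_m$ and pairs $(\alpha_j,\beta_j)$, with $m\leq|\alpha|+|\beta|$. Of any two consecutive pairs, one implies the other in both coordinates. For a disjunction, take $\alpha_j\lor\beta_j$.

Now let $\psi=\alpha\mathrel{\mathtt U}\beta$, and put $\rho_j=\alpha_j\mathrel{\mathtt U}\beta_j$. Consecutive $\rho_j$ are comparable, since $\mathtt U$ is monotone. A *stop* is a position where $\beta\lor\neg\alpha$ holds in $v$. If $I_j$ contains a stop, let $J_j$ extend from the left end of $I_j$ through its last stop. Then $\rho_j$ is correct on $J_j$, in the sense of (a).

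The positions outside the $J_j$ form gaps without stops, so $\psi$ is constant in $v$ on each gap. On the gap containing $z$, if there is one, use that constant. This adds one interval.

Any other gap lies immediately to the left of some $J_j$. If $I_{j+1}$ has no stop, use a constant on the gap in place of the unused $\rho_{j+1}$.

In the remaining case, the gap $G$ lies inside $I_{j+1}$, between $J_{j+1}$ and $J_j$. Let $y$ be the leftmost position of $J_j$. Throughout $G$, the value of $\psi$ in $v$ is that of $\rho_j$ at $y$ in $w$. Also, $\alpha_{j+1}\land\neg\beta_{j+1}$ holds on $G$ in $w$, so $\rho_{j+1}$ is constant on $G\cup\{y\}$. There are three possibilities.

- If $\rho_j$ and $\rho_{j+1}$ agree at $y$, then $\rho_{j+1}$ is correct on $G$.
- If only $\rho_j$ holds at $y$, then $(\alpha_{j+1},\beta_{j+1})$ must be the stronger pair. So $\alpha_j$ holds on $G$, and $\rho_j$ is true there, as required.
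- If only $\rho_{j+1}$ holds at $y$, then $(\alpha_j,\beta_j)$ must be the stronger pair. So $\beta_j$ fails on $G$, and $\rho_j$ is false there, as required.

Thus $G$ can be joined to one of its neighbours. We have used at most $m+2\leq|\psi|+1$ intervals, and consecutive reducts remain comparable. ∎

A formula can guess these descriptions and check them position by position.

**Lemma 7.** For types $T,T'$ of $A$ and any formula $\chi$, there is a formula of length $2^{O(n^3)}|\chi|$ that holds at $y$ in $w$ iff, for some $z\geq y$, we have $T=w[y,z)\cdot T'$ and $\chi$ holds at $z$.

*Proof.* An *assignment* $g$ chooses a reduct $g(\psi)$ for each subformula $\psi$ of $A$. Let $\mathit{Step}(g,g')$ be the conjunction, over these subformulas, of

$$
\begin{aligned}
g(p)&\leftrightarrow p, &\qquad g(\neg\alpha)&\leftrightarrow\neg g(\alpha),\\
g(\alpha\lor\beta)&\leftrightarrow (g(\alpha)\lor g(\beta)), & g(\mathtt X\alpha)&\leftrightarrow\mathtt Xg'(\alpha),
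\end{aligned}
$$

$$g(\alpha\mathrel{\mathtt U}\beta)\leftrightarrow\big(g(\beta)\lor(g(\alpha)\land\mathtt Xg'(\alpha\mathrel{\mathtt U}\beta))\big).$$

A *plan* is a nonempty subsequence of a list of $n^2+1$ assignments in which consecutive entries differ on at most one subformula. The number of plans is at most

$$3^{n^2}\,(n3^n)^{n^2}\,2^{n^2+1}=2^{O(n^3)}.$$

For a plan $g_1,\dots,g_m$, let $g_{m+1}$ assign the constants prescribed by $T'$. Put $\theta_{m+1}=\chi$ and

$$\theta_i=\mathit{Step}(g_i,g_i)\mathrel{\mathtt U}\big(\mathit{Step}(g_i,g_{i+1})\land\mathtt X\theta_{i+1}\big).$$

Take the disjunction, over all plans, of

$$\theta_1\land\bigwedge_{\psi\in T}g_1(\psi)\land\bigwedge_{\psi\notin T}\neg g_1(\psi).$$

If $T=T'$, add the disjunct $\chi$ to cover $z=y$. Each disjunct has length at most $n^{O(1)}+|\chi|$.

Suppose the disjunct for a plan holds at $y$. Its witnesses divide some $[y,z)$ into $m$ intervals, with $\chi$ true at $z$. Working leftwards from $z$, the $\mathit{Step}$ formulas force the assigned reducts at each position $y'$ to have the values prescribed by $w[y',z)\cdot T'$. So $T=w[y,z)\cdot T'$.

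Conversely, suppose $z>y$ is as in the statement. Let $v$ be $w[0,z)$ followed by a trace of type $T'$. Apply Lemma 6 to every subformula of $A$ and merge the partitions. There are at most $n^2$ changes in all. The assignments on the intervals that meet $[y,z)$, read from left to right, form a plan whose disjunct holds at $y$. ∎

### 4.2 The Bounds

**Theorem 8.** Let $\mu$ be bounded, with $l$ occurrences of atomic mutations. Then $A$ has a weakest surrogate of length $2^{O(ln^3)}$.

*Proof.* A *pattern* is a list of $k\leq l$ pairs of words $(s_i,t_i)$, of total length at most $4l$, such that

$$u_1s_1\cdots u_ks_k\sim_\mu u_1t_1\cdots u_kt_k\quad\text{for all words }u_1,\dots,u_k.$$

We claim that $v$ is a source of $w$ iff $v=u_1s_1\cdots u_ks_k\sigma$ and $w=u_1t_1\cdots u_kt_k\sigma$ for some pattern and some $u_i$ and $\sigma$. One direction is immediate.

For the other, $\mu$ is a union of compositions of at most $l$ atomic mutations and their converses. Follow the edits of such a composition in order, starting from the empty list. Each edit involves at most two adjacent states. Move any untouched states it involves into the list, and either start a new pair or merge the pairs that the edit meets. This adds at most one pair and at most $4$ to the total length. No edit inspects what remains of the $u_i$, so the same edits work whatever these words are.

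Hence $w$ is inconclusive iff it has such a factorization, together with types $T_1,\dots,T_{k+1}$, for which

$$A\notin T_1,\qquad T_i=u_i\cdot(s_i\cdot T_{i+1})\ \text{ for }i\leq k,\qquad \sigma\vDash\chi_{T_{k+1}}.$$

There are $2^{O(ln)}$ choices of pattern and types. For each, start with $\chi_{T_{k+1}}$ and work leftwards, using $\mathtt X$'s for each $t_i$ and Lemma 7 for each $u_i$. The result has length $2^{O(ln^3)}$. The negated disjunction over all choices defines the conclusive traces. ∎

No bounded channel avoids the exponential, because any error can be used to mark a position.

**Theorem 9.** Fix a bounded mutation $\mu$. For each $m\geq1$ there is a trigger of length $O(m)$ over $m+2$ atoms whose weakest surrogates have length at least $2^m-1$.

*Proof.* Let $l$ be as in Theorem 8, and use atoms $p_1,\dots,p_m,r,q$. The *datum* of a state is its valuation of the atoms other than $q$. Let $\mathit{Steady}$ say that the datum is constant on this position and the next $l$. Let $\mathit{Last}$ say that this is the last position where $q\leftrightarrow\mathtt X^3q$ fails. Take $A$ to be the negation of

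$$\mathtt F\Big(\neg r\land\mathit{Steady}\land\mathtt F(\mathit{Last}\land r\land\mathit{Steady})\land\bigwedge_j\big(p_j\leftrightarrow\mathtt F(\mathit{Last}\land p_j)\big)\Big).$$

For sets $Y$ and $Z$ of nonzero $m$-bit vectors, form a trace $u_Y\sigma_Z$ from blocks of length $6(l+5)$. The word $u_Y$ has one block with datum $(d,\neg r)$ for each $d\in Y$. The trace $\sigma_Z$ has one block with datum $(d,r)$ for each $d\in Z$, and then has datum $(0^m,\neg r)$ forever. Throughout, $q$ follows the pattern $(001)^\omega$.

In a source of $u_Y\sigma_Z$, at most $l$ positions carry a datum absent from $u_Y\sigma_Z$. So every steady datum occurs in $u_Y\sigma_Z$, and that trace is conclusive if $Y\cap Z=\emptyset$.

Suppose instead that $d\in Y\cap Z$. Since mutations are reflexive, $\mu$ contains some atomic mutation or its converse. Whichever it is, undoing one such edit near the middle of the block for $(d,r)$ can disturb the pattern of $q$ while keeping the datum constant. In the resulting source, $\mathit{Last}$ holds within four positions of the edit, so $A$ fails.

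By Lemma 2, a weakest surrogate $B$ therefore holds on $u_Y\sigma_Z$ iff $Y\cap Z=\emptyset$. So the $2^{2^m-1}$ traces $\sigma_Z$ have distinct types with respect to $B$, and $|B|\geq2^m-1$. ∎

## 5 Unbounded Loss and Corruption

The bound in Theorem 8 grows with the number of errors, and Section 3 shows that unbounded iteration can cost a second exponential. For loss and corruption it does not.

For loss, we will describe an exponentially large automaton by repeatedly halving it. The obstacle is that a formula must move forward to the point where the second half takes over, and there may be doubly exponentially many ways of getting there. We first develop a method of reducing their number.

### 5.1 Routes

A *route* is a list $R=(\theta_1,\dots,\theta_m)$ of formulas, called its *steps*. Starting at position $y$ of a trace, each step in turn moves to the next strictly later position where it holds, or to $\infty$ if there is none. We write $R(y)$ for the final position. The *width* of $R$ is the greatest length of a step.

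Put $\mathit{Go}(R,\chi)=\chi$ for the empty route, and

$$\mathit{Go}(\theta R,\chi)=\mathtt X\big(\neg\theta\mathrel{\mathtt U}(\theta\land\mathit{Go}(R,\chi))\big).$$

Thus $\mathit{Go}(R,\chi)$ says that $R(y)$ is finite and $\chi$ holds there. If $R$ has $m$ steps and width $W$, its length is $O(mW)+|\chi|$.

**Lemma 10.** Let $M\geq2$ and $W\geq1$, and let $R$ and $R'$ have at most $M$ steps and width at most $W$. Each of $R(y)<R'(y)$, $R(y)=R'(y)$ and $R(y)>R'(y)$ is expressed at $y$ by a formula of length $M^{O(\log M)}W$.

*Proof.* Let $c(m)$ bound the lengths needed when $R$ has at most $m$ steps and $R'$ has at most $M$. Comparisons with an empty route are trivial.

Suppose $R=(\theta)$ and $R'$ is nonempty. Conjoining $\neg\theta$ to both arguments of each until introduced by $\mathit{Go}(R',\top)$ expresses $R'(y)<R(y)$. Omitting this conjunct from the last right argument expresses that $R'(y)$ is finite and at most $R(y)$. These two formulas, with the tests for finiteness, give all three comparisons. So $c(1)=O(MW)$.

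Now split $R$ into nonempty halves $R_1R_2$, and let $z=R_1(y)$. If $z=\infty$, we need only test whether $R'(y)$ is finite. If $R'(y)\leq z<\infty$, then $R'(y)<R(y)$. Otherwise there is a unique $j$ such that $R'$ is at or before $z$ after $j$ steps, and beyond $z$ after $j+1$ steps. In this case $R(y)=R_2(z)$ and $R'(y)=R''(z)$, where $R''$ is $R'$ without its first $j$ steps.

Each value of $j$ is recognized by two comparisons with $R_1$. It then needs one comparison with $R_2$, placed under $\mathit{Go}(R_1,\cdot)$. Hence $c(m)\leq O(M)\,(c(\lceil m/2\rceil)+MW)$, which gives the bound. ∎

A *position function* $F$ assigns a value $F(y)\in[y,\infty]$ to each position $y$ of each trace. We put $F(\infty)=\infty$. An *$(M,W)$-presentation* of $F$ is a list of at most $M$ pairs $(\gamma,R)$, each consisting of a *guard* formula and a route, such that:

- guards have length at most $W$, and routes have at most $M$ steps and width at most $W$;
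- at every position some guard holds, and $F(y)=R(y)$ whenever the guard of $R$ holds at $y$.

Lemma 10 extends to presented functions, by taking a disjunction over pairs of guards. So the maximum of at most $M$ functions with $(M,W)$-presentations has an $(M^2,M^{O(\log M)}W)$-presentation: add to each guard the assertion that its function is largest.

The composite of two such functions has an $(O(M^2),O(MW))$-presentation. Use the pairs $(\gamma\land\mathit{Go}(R,\gamma'),\,RR')$ and $(\gamma\land\neg\mathit{Go}(R,\top),\,(\bot))$.

Both operations increase $M$. The next lemma brings it back down. Call a family of position functions *persistent* if, whenever a member has $F(y)>y$, some member has $F'(y+1)=F(y)$.

**Lemma 11.** Let $2\leq N\leq M$. Suppose a persistent family has at most $N$ members, each with an $(M,W)$-presentation. Then each member has an $((N+3)^2,M^{O(\log M)}W)$-presentation.

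*Proof.* Let $Z(y)$ be the set of values the family takes at $y$, and let $r(y,z)$ count the members of $Z(y)$ greater than $z$. We would like to follow a destination $z$ by tracking $r(y,z)$, which cannot decrease as $y$ approaches $z$. Since it can jump by more than one, we smooth it by looking ahead:

$$\lambda(y,z)=\max_{0\leq i\leq N}\big(r(y+i,z)-i\big)\in[0,N].$$

Say that $z$ is *far from* $y$ if $y+N<z<\infty$. We need two facts.

1. If $z$ is far from $y+1$, then $\lambda(y+1,z)-\lambda(y,z)\in\{0,1\}$.
2. If $z<z'$ both belong to $Z(y)$ and are far from $y$, then $\lambda(y,z)>\lambda(y,z')$.

For (1), persistence gives $r(y+i,z)\leq r(y+i+1,z)$ for $i\leq N$, so the difference is nonnegative. For $i<N$, term $i$ of $\lambda(y+1,z)$ is one more than term $i+1$ of $\lambda(y,z)$, and term $N$ is at most $0$. So the difference is at most $1$. For (2), $z'$ remains in $Z(y+i)$ for all $i\leq N$, so $r(y+i,z)>r(y+i,z')$ for each of them.

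For $0\leq k\leq N$, let $\theta_k$ say at $y$ that some $z\in Z(y)$ is far from $y$, has $\lambda(y,z)=k$, and satisfies either $z=y+N+1$ or $\lambda(y+1,z)=k+1$.

This is a Boolean combination of comparisons among $\infty$, $y+N+1$ and the values $F(y+i)$ for $i\leq N+1$. To count distinct values, order the family and count only the first member taking each value. Saying that exactly $j$ of $N$ formulas hold costs a factor $N^{O(\log N)}$, by halving the list and guessing the count in each half. So $|\theta_k|\leq M^{O(\log M)}W$.

Suppose $z=F(y)$ is far from $y+1$. As $y'$ runs from $y+1$ to $z-N-1$, the value $z$ stays in $Z(y')$. By (1), $\lambda(y',z)$ rises from some $a$ to some $b$ without skipping a value. Among the positions where it equals $k$, (2) shows that $\theta_k$ holds at the last and at no other. Hence the route $(\theta_a,\dots,\theta_b)$, followed by $N+1$ steps $\top$, leads from $y$ to $z$.

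Every other value of $F(y)$ is reached by at most $N+1$ steps $\top$, or by the route $(\bot)$. In all we have at most $(N+3)^2$ routes, each with at most $2N+2$ steps. Guard each route $R$ by the comparison $F(y)=R(y)$. This costs one more factor $M^{O(\log M)}$. ∎

### 5.2 Loss

**Theorem 12.** Let $\mu=\mathtt{loss}^*$. Every trigger has a weakest surrogate of length $2^{O(n^3)}$. Some triggers require length $2^{\Omega(n)}$.

*Proof.* Put $N=2^n$. Form the graph on types with an edge $T\xrightarrow{x}T'$ whenever $T=x\cdot T'$. Order its strongly connected components so that no edge goes backwards.

Define an automaton on the components as follows. Each edge labelled $x$ gives a transition between the corresponding components, which may read either $x$ or nothing. For any $T\in C$ and $T'\in C'$, the automaton can read $t$ from $C$ to $C'$ iff $T=s\cdot T'$ for some $s\sim_\mu t$.

For $C'$ reachable from $C$, let $f_{C,C'}(y)$ be the supremum of those $z\geq y$ for which $w[y,z)$ can be read from $C$ to $C'$. The readable words are closed under deletion. So $f_{C,C'}$ is monotone, and $w[y,z)$ is readable for every finite $z$ between $y$ and $f_{C,C'}(y)$.

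The types of successive suffixes of $w$ form a path in the graph, so they eventually stay in one component $C'$. We claim that $w$ is inconclusive iff $f_{C,C'}(0)=\infty$ for some $C$ containing a type that omits $A$.

Suppose $s\,w[y,\infty)$ falsifies $A$ and $s\sim_\mu w[0,y)$. Then $s\,w[y,z)\sim_\mu w[0,z)$ for every $z\geq y$, so all sufficiently long prefixes of $w$ are readable as required. Conversely, a readable prefix that ends after the types have entered $C'$ yields a source falsifying $A$. This proves the claim.

The component $C'$ is recognized by $\mathtt{FG}\bigvee_{T\in C'}\chi_T$. It therefore suffices to give every $f_{C,C'}$ an $((N+3)^2,2^{O(n^3)})$-presentation. We do so by induction on the size of an interval $J$ of components containing $C$ and $C'$. Every path from $C$ to $C'$ stays in $J$.

If $J=\{C\}$, let $\gamma$ describe the states labelling loops at $C$. It has length $O(nN)$. Use the empty route under the guard $\neg\gamma$, and the route $(\neg\gamma)$ under the guard $\gamma$.

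Otherwise, halve $J$, and suppose the functions within each half have $((N+3)^2,W)$-presentations, with $W\geq nN$. For $C$ in the lower half and $C'$ in the upper, monotonicity gives

$$f_{C,C'}(y)=\max_{D,D'}\ f_{D',C'}\big(e_{D,D'}(f_{C,D}(y))\big).$$

Here $D\to D'$ ranges over the transitions between the halves that lie on a path from $C$ to $C'$. The value $e_{D,D'}(z)$ is $z+1$ if such a transition can read $w[z]$, and $z$ otherwise.

There are at most $N^2$ pairs $D,D'$. So composition and maximum give every function within $J$ an $(N^{O(1)},N^{O(\log N)}W)$-presentation.

For fixed $C'$, the family of functions $f_{C,C'}$ with $C\in J$ is persistent. Indeed, if $f_{C,C'}(y)>y$, it is the largest of the values $f_{D,C'}(y+1)$ for which $D$ reaches $C'$ and $w[y]$ can be read from $C$ to $D$. Lemma 11 therefore gives $((N+3)^2,N^{O(\log N)}W)$-presentations, with absolute constants in the exponent.

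There are at most $n$ levels of halving, and each multiplies $W$ by $2^{O(n^2)}$. This proves the upper bound.

For the lower bound, let $x_0,\dots,x_{2^m-1}$ enumerate the valuations of $m$ atoms in binary order, and let $q$ and $e$ be two further atoms. Using the successor formula of §2.1, take a trigger of length $O(m)$ that fails only on

$$x_0\{q\}x_1\{q\}\cdots x_{2^m-1}\{q\}\{e\}^\omega.$$

Then $\{q\}^k\{e\}^\omega$ is conclusive iff $k>2^m$. By Lemmas 1(a) and 2, a weakest surrogate has at least $2^m$ nested $\mathtt X$'s. ∎

### 5.3 Corruption

Under $\mathtt{cor}^*$, the sources of a trace are the traces that differ from it in finitely many positions. This leaves only one candidate for a weakest surrogate.

**Theorem 13.** Let $\mu=\mathtt{cor}^*$. If $A$ has a weakest surrogate, it has one of length $2^{O(n)}$.

*Proof.* Let $\mathcal T$ contain the types $T$ such that $A\notin s\cdot T$ for some word $s$. Put

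$$B_0:=\mathtt G\bigwedge_{T\in\mathcal T}\neg\chi_T.$$

This formula has length $2^{O(n)}$. It is a surrogate, since a trace shares a suffix with each of its sources. So it implies any weakest surrogate $B$.

Suppose $B$ does not imply $B_0$. By Lemma 1(b), some trace $uv^\omega$ satisfies $B\land\neg B_0$. Then $sv^\omega\nvDash A$ for some word $s$.

For $k\equiv|u|\pmod{|v|}$, the trace $\emptyset^kv^\omega$ has the same sources as $uv^\omega$. It is therefore conclusive, and satisfies $B$ by Lemma 2. By Lemma 1(a), $\emptyset^kv^\omega$ satisfies $B$ for *all* sufficiently large $k$. But when $k\equiv|s|\pmod{|v|}$, it has $sv^\omega$ as a source. This contradicts the assumption that $B$ is a surrogate. ∎

## 6 Conclusion

The case study of [7] extends to every LTL trigger over finitely many atoms when the noise is bounded or consists of unbounded loss. The price is a single exponential, and an exponential is necessary. For unbounded stuttering and reordering, no extension at that price is possible, even among triggers that have weakest surrogates. A designer can thus sometimes obtain a much shorter sound monitor by assuming a worse channel, such as $\mathtt{loss}^*$ in place of $(\mathtt{st}^-)^*$, and accepting that it will fire less often.

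Some gaps remain. We have not matched the doubly exponential lower bounds with upper bounds, and the exponents for bounded noise and for loss lie between $n$ and $n^3$. Theorem 4 measures formulas as trees, and gives no doubly exponential bound when subformulas are shared. Finally, we have not treated iterated mixtures such as $(\mathtt{loss}\cup\mathtt{ooo})^*$, which combines a cheap kind of noise with an expensive one.

## References

[1] U. Boker, K. Lehtinen and S. Sickert. On the translation of automata to linear temporal logic. *FoSSaCS*, 2022. arXiv:2201.10267.

[2] J. A. Brzozowski and R. Knast. The dot-depth hierarchy of star-free languages is infinite. *Journal of Computer and System Sciences* 16, 1978.

[3] V. Diekert and P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*. Amsterdam University Press, 2008.

[4] J. Esparza, R. Rubio and S. Sickert. Efficient normalization of linear temporal logic. arXiv:2310.12613, 2023.

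[5] K. Etessami, M. Y. Vardi and T. Wilke. First-order logic with two variables and unary temporal logic. *Information and Computation* 179, 2002.

[6] K. Etessami and T. Wilke. An until hierarchy and other applications of an Ehrenfeucht–Fraïssé game for temporal logic. *Information and Computation* 160, 2000.

[7] T. M. Ferguson, S. A. Logan and S. Standefer. A formal framework for noisy runtime verification. arXiv:2609.10462, 2026.

[8] P. Karandikar, M. Niewerth and Ph. Schnoebelen. On the state complexity of closures and interiors of regular languages with subwords and superwords. *Theoretical Computer Science* 610, 2016.

[9] S. Kauffman, K. Havelund and S. Fischmeister. What can we monitor over unreliable channels? *International Journal on Software Tools for Technology Transfer* 23, 2021.

[10] A. Kučera and J. Strejček. The stuttering principle revisited. *Acta Informatica* 41, 2005.

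[11] F. Laroussinie, N. Markey and Ph. Schnoebelen. Temporal logic with forgettable past. *LICS*, 2002.

[12] E. Paviot-Adet, D. Poitrenaud, E. Renault and Y. Thierry-Mieg. LTL under reductions with weaker conditions than stutter-invariance. arXiv:2111.03342, 2021.

[13] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 1970.

[14] A. P. Sistla and E. M. Clarke. The complexity of propositional linear temporal logics. *Journal of the ACM* 32, 1985.

[15] W. Thomas. An application of the Ehrenfeucht–Fraïssé game in formal language theory. *Mémoires de la Société Mathématique de France* 16, 1984.
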